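# Dynamic Regret in Every Norm at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobsen, Rudi, Orabona and Cesa-Bianchi (2025) bound the dynamic regret of unconstrained online convex optimization by $\tilde O\big(\sqrt{(M^2+MP)\sum_t\|g_t\|_*^2}\big)$. The comparator size $M$, the path-length $P$ and the gradients are measured in one Euclidean norm, fixed in advance. We show that the norm can be chosen in hindsight. A single horizon-free algorithm attains the path-length term in all Euclidean norms simultaneously, with neither a logarithm nor the dimension $d$ multiplying it. The main cost is that $M^2$ becomes $\tilde O(dM^2)$, which is unavoidable. The guarantee extends to every norm, with a Gaussian width in place of the gradient sum and a factor equal to the cotype-2 constant of the dual norm. A polynomial-time algorithm obtains a similar guarantee, losing $O(\log d+\log\log T)$ on the path-length term, and also retains the original dimension-free bound. On a simple family of instances the guarantee improves from $T^{5/6}$ to the optimal $\tilde\Theta(T^{2/3})$.

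## 1 Introduction

In unconstrained online convex optimization, a learner picks $w_t\in\mathbb R^d$ in round $t$, pays $\ell_t(w_t)$ for a convex loss $\ell_t$, and observes a subgradient $g_t$. Its *dynamic regret* against comparators $u_1,\dots,u_T$ is

$$R_T=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u_t)\big)\le\sum_{t=1}^T\langle g_t,w_t-u_t\rangle .$$

Given a norm, the difficulty of the comparators is summarized by

$$M=\max_t\|u_t\|,\qquad P=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$

The main guarantee of Jacobsen et al. [1, Section 4.1], proved through a reduction to static regret in a kernel space, is

$$R_T=\tilde O\Big(\sqrt{(M^2+MP)\textstyle\sum_t\|g_t\|_*^2}\Big)\tag{1}$$

in the standard Euclidean norm. It requires no knowledge of $M$, $P$ or $T$.

The norm remains an untuned parameter of (1), and changing it can change the bound polynomially. The best norm depends on the directions in which the comparators move, so whitening the gradients does not find it. For a fixed comparator, full-matrix algorithms compete with the best norm at the price of a factor $d$ under the square root. Paying this price after every move of the comparator turns $MP$ into $dMP$. We show that it has to be paid only once.

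**Contributions.** Our main result, Theorem 3, gives one algorithm that satisfies

$$R_T=O\Big(\sqrt{\big(\tilde O(d)\,M^2+MP\big)\textstyle\sum_t\|g_t\|_*^2}\Big)+\text{lower-order terms}\tag{2}$$

in every Euclidean norm. The lower-order terms do not involve $P$ and grow logarithmically in $T$. The theorem also covers non-Euclidean norms. Its leading term is optimal up to a universal constant for all $\ell_p$ and Schatten-$p$ comparator norms with $p\in[2,\infty]$, and for all their linear images, simultaneously.

Theorem 4 gives a polynomial-time version, in which $d$ is replaced by an effective dimension and the norm may change over time. It implies (1). Theorem 5 gives lower bounds for the leading term, the additive dimension and the cotype factor.

**Related Works.** Path-length bounds go back to Zinkevich [2], and Zhang et al. [3] found the optimal rate on bounded domains. Jacobsen and Cutkosky [4] treated unbounded domains. Later work includes gradient-variation bounds [5], logarithm-free bounds on compact domains under heavy-tailed noise [6], and the optimal dimension dependence for exp-concave losses [7]. All of these measure movement in a prescribed norm. We do not claim the removal of logarithms in one fixed norm as new.

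For static regret, bounds of order $\sqrt{d\sum_t\langle g_t,u\rangle^2}$ appear in [8, 9, 10]. The closest dynamic result is the directional bound of [1, Section 6]. There the comparator's variability is still measured isotropically, and it is multiplied by the effective dimension of a $T\times T$ Gram matrix. One can adapt to finitely many norms by adding iterates [11]. Doing so over a net of ellipsoids takes exponential time and puts $d^2$ in place of $d$ in (2). To our knowledge, no earlier guarantee has the form (2).

We borrow several techniques. Lemma 1 uses the stopping-time partition familiar from martingale variation inequalities [12]. Algorithm 1 combines gradient descent [2], coin betting [13] and the method of mixtures [14]. Algorithm 2 uses matrix exponential weights [15, 16], geometric intervals [17], Rademacher–Menshov chaining, and a Jensen trace inequality of Brown–Kosaki type.

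## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the standard Euclidean norm, and $M_2,P_2$ for $M,P$ in that norm. As in [1], the learner knows a bound $G\ge|g_t|$ and has a parameter $\epsilon>0$. The identity matrix is $\mathbf I$. Intervals are nonempty sets of consecutive rounds, and $g(I)=\sum_{t\in I}g_t$. We set

$$V_t=\sum_{s\le t}g_sg_s^\top,\qquad L=\ln\big(eT(1+M_2/\epsilon)\big).$$

The *gain* of a sequence $(w_t)$ is $-\sum_t\langle g_t,w_t\rangle$. Thus $R_T$ is at most the comparator's gain minus the learner's gain. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

**Norms, widths and cotype.** We allow $\|\cdot\|_*$ to be any seminorm on $\mathbb R^d$, and put $\|u\|=\sup\{\langle g,u\rangle:\|g\|_*\le1\}$. "Every norm" means every such pair for which $M<\infty$. For $B\succeq0$ and a standard Gaussian vector $\xi$, define the width

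$$\sigma(B)=\big(\mathbb E\|B^{1/2}\xi\|_*^2\big)^{1/2}.$$

We have $\sigma(aB)=\sqrt a\,\sigma(B)$. Jensen's and Minkowski's inequalities, applied to a sum of independent Gaussians, give $\sigma(B)\le\sigma(B+B')\le\sigma(B)+\sigma(B')$.

The *Gaussian cotype-2 constant* of $\|\cdot\|_*$ is the least $\kappa$ such that every finite family $(x_i)$ satisfies

$$\sum_i\|x_i\|_*^2\le\kappa^2\,\sigma\Big(\sum_ix_ix_i^\top\Big)^2 .$$

Euclidean seminorms have $\kappa=1$, and composing with a linear map does not increase $\kappa$. The $\ell_q$ and Schatten-$q$ norms with $q\in[1,2]$ have $\kappa\le C$ [18, 19]. By John's theorem, a seminorm that depends on only $k$ coordinates has $\kappa\le\sqrt k$.

**Standard facts.** We use the following published results.

- *Little Grothendieck theorem* [20, Section 5]. For every positive semidefinite $\Gamma\in\mathbb R^{N\times N}$ there is a diagonal $\Delta\succeq\Gamma$ with $\operatorname{tr}\Delta\le\frac\pi2\max_{s\in\{\pm1\}^N}s^\top\Gamma s$.
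- *Golden–Thompson inequality.* For symmetric $X,Y$, we have $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- *Khintchine–Kahane inequalities* [19]. A sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$. Also, $\mathbb E\|B^{1/2}\xi\|_*\ge\sigma(B)/C$.

## 3 A Reduction to One-Dimensional Projections

Our learners never have gain below $-\epsilon G$. Either they gain more than the comparator possibly can, or the gradient sums do not oscillate much in any direction. This section shows that the second alternative bounds the comparator's gain in every norm. Proofs are in Appendix A.

The first step passes from oscillation to path-length.

**Lemma 1.** *Fix a norm and $a,b\ge0$. Suppose that $\sum_{i=1}^N\|g(I_i)\|_*\le a\sqrt N+b$ for all $N$ and all disjoint intervals $I_1,\dots,I_N\subseteq[T]$. Then every comparator sequence has gain at most $2a\sqrt{MP}+2(a+b)M$.*

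The second step removes the norm from the hypothesis.

**Theorem 2.** *Let $B\succeq0$ and $B'\succ0$. Suppose that for all $N$, all disjoint intervals $I_1,\dots,I_N\subseteq[T]$ and all $v\in\mathbb R^d$,*

$$\sum_{i=1}^N|\langle g(I_i),v\rangle|\le\sqrt{v^\top(NB+B')v}.\tag{3}$$

*Then, for every norm and every comparator sequence,*

$$-\sum_t\langle g_t,u_t\rangle\le\sqrt{2\pi}\,\kappa\Big[\big(\sqrt{MP}+M\big)\sigma(B)+M\sigma(B')\Big].$$

The learner therefore never has to search over norms. It only has to cover the $d$-dimensional set of directions $v$.

## 4 Optimal Path-length Dependence in Every Norm

We run one-dimensional gradient descent along each direction and use its iterate as a betting fraction.

> **Algorithm 1.** For each $v$ with $|v|\le1/G$ and each $\eta\in\{1,2,4,\dots\}$, set $z_1=0$ and $Z_0=1$. With $h_t=-\langle g_t,v\rangle$, update
> $$z_{t+1}=\operatorname{clip}_{[-1,1]}(z_t+\eta h_t),\qquad Z_t=Z_{t-1}\big(1+\tfrac12z_th_t\big).$$
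> Play $w_t=\frac{\epsilon G}{2}\,\mathbb E[Z_{t-1}z_tv]$. In this expectation, $v$ is uniform on the ball and, independently, $\eta$ has probability $1/(2\eta)$.

The algorithm is deterministic, does not know $T$, and never restarts.

**Theorem 3 (Main result).** *Let $\Lambda=d\ln(2T)+L$. For every $T$, every comparator sequence and every norm, Algorithm 1 guarantees*

$$R_T\le\epsilon G+\kappa\Big[\big(29\sqrt{MP}+49\sqrt\Lambda\,M\big)\,\sigma(V_T)+57\,\Lambda GM\,\sigma(\mathbf I)\Big].$$

The proof is in Appendix B. All the following examples concern the same run of the algorithm.

**Example 1 (Euclidean norms).** If $\|g\|_*^2=g^\top\Sigma g$ with $\Sigma\succeq0$, then $\kappa=1$, $\sigma(V_T)^2=\sum_t\|g_t\|_*^2$ and $\sigma(\mathbf I)^2=\operatorname{tr}\Sigma$. This gives (2). For a fixed comparator $u$, the choice $\Sigma=uu^\top$ recovers the static rate $\tilde O\big(\sqrt{d\sum_t\langle g_t,u\rangle^2}\big)$.

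**Example 2 (Coordinate and matrix norms).** For any vectors $b_i$, the seminorm $\|g\|_*=\sum_i|\langle g,b_i\rangle|$ has $\kappa\le C$ and $\sigma(V_T)\le\sum_i\sqrt{\sum_t\langle g_t,b_i\rangle^2}$. This is a per-coordinate bound in the best basis in hindsight.

Now view the vectors as matrices and measure comparators in operator norm. Again $\kappa\le C$. With $K=\sum_tg_tg_t^\top$, the inequality $\|X\|_{\rm nuc}\le\|K^{1/4}\|_F\|K^{-1/4}X\|_F$, applied on the range of $K$, gives $\sigma(V_T)\le\operatorname{tr}K^{1/2}$. The algorithm does not need to know the matrix shape.

**Example 3 (A polynomial improvement).** Let the gradients be signed coordinate vectors with $V_T=(T/d)\mathbf I$. Let $u_t=\pm v$ for an unknown $v\in\{\pm1\}^d$, with $S\ge1$ sign changes.

Bound (1) is of order $\sqrt{dST}$. The same worst-case order results from whitening by $V_T$, from treating coordinates separately, or from restarting a full-matrix learner at every sign change. Theorem 3 with $\|g\|_*=|\langle g,v\rangle|$ gives

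$$R_T=\tilde O\big(\sqrt{(d+S)T}+d^{3/2}\big).$$

For $d=S\asymp T^{1/3}$, the guarantee improves from $T^{5/6}$ to $\tilde O(T^{2/3})$. Theorem 5(b) shows that this is optimal.

## 5 A Polynomial-Time Algorithm

Algorithm 1 evaluates a $d$-dimensional integral. We now replace the integral by a matrix exponential.

**The base learner.** It runs for $n$ rounds, with parameters $\alpha\ge G^2$, $\beta\ge1$ and $\delta>0$. Numbering its own rounds from $1$, define

$$A_t=\alpha\mathbf I+V_t/\beta,\qquad\tau_t=g_t^\top A_{t-1}^{-1}g_t\le1 .$$

It maintains nested partitions of time into *blocks*, at levels $j=0,\dots,\lceil\log_4n\rceil$. Higher levels are finer. For a block $I$ whose latest round is $t$, let

$$x_I=-g(I),\qquad q_I=x_I^\top A_t^{-1}x_I,\qquad\tau_I=\sum_{s\in I}\tau_s,\qquad\omega_I=\frac{4-\tau_I}{64}.$$

An empty block has $x_I=0$ and $q_I=\tau_I=0$. Each round is added to the current block of every level. Blocks are then closed as follows.

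1. Find the least $j$ whose current block has $q_I+\tau_I>4^{-j}$. If there is none, close nothing.
2. While $j>0$ and the current level-$j$ block is the eighth inside its parent, decrease $j$ by one.
3. Close the current blocks of all levels $\ge j$, and open empty ones.

For each level, summing over its closed and current blocks, set

$$S_t=\sum_I\omega_Ix_Ix_I^\top-\tfrac18V_t,\qquad H_t=A_t^{-1/2}S_tA_t^{-1/2},\qquad\psi_t=\sum_I\big(\tfrac14q_I-\tfrac12\tau_I\big).$$

In round $t$, with $I$ its current block before the round, the level outputs

$$\delta\,A_{t-1}^{-1/2}\Big(2\omega_Ie^{H_{t-1}}+\tfrac12e^{\psi_{t-1}}\mathbf I\Big)A_{t-1}^{-1/2}x_I .\tag{4}$$

The base learner outputs the sum over its levels. If after some round a level has $\lambda_{\max}(H_t)>\beta$ or $\psi_t>\beta$, the base learner *halts* and outputs $0$ thereafter.

In the language of [1], each level is kernelized gradient descent for the kernel that indicates membership in a common block. Here the blocks depend on the data, and the output is multiplied by a learned preconditioner.

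> **Algorithm 2.** Call $[s,s+n-1]$ *geometric* if $n$ is a power of two that divides $s\ge1$. On each geometric interval, run one base learner for every pair $\beta,\ \alpha/G^2\in\{1,2,4,\dots,n\}$, with $\delta=\epsilon G/(5s^7)$. Play the sum of all outputs.

Round $t$ requires $O(\log^4(2t))$ products and eigendecompositions of $d\times d$ matrices. The horizon is not needed.

**Theorem 4.** *For every $T$ and every comparator sequence, Algorithm 2 satisfies the following.*

*(a) For every norm and every $\lambda\ge G^2$, with $D=1+\log_2\det(\mathbf I+V_T/\lambda)$,*

$$R_T\le\epsilon G+C\kappa\Big(\ln(eD)\sqrt{MP}+L\sqrt D\,M\Big)\,\sigma\big(V_T+L^2\lambda\mathbf I\big).$$

*(b) In the standard Euclidean norm,*

$$R_T\le\epsilon G+C\big(\sqrt{M_2P_2}+LM_2\big)\sqrt{L^2G^2+\textstyle\sum_t|g_t|^2}.$$

*(c) Suppose $u_t=\sum_ku_t^{(k)}$, where $u^{(k)}$ vanishes outside an interval $J_k$. For each $k$, evaluate the second term of (a) or (b) for $u^{(k)}$ on the rounds of $J_k$, with its own norm and $\lambda$ and with $L$ unchanged. Then $R_T-\epsilon G$ is at most the sum of these terms.*

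The proof is in Appendix C. Part (b) implies (1), whose explicit form in [1] also contains $\epsilon G$ and $G^2$ terms. Since $D\le1+d\log_2(1+T)$, the factor $\ln(eD)$ in (a) is $O(\log d+\log\log T)$. In particular, Algorithm 2 also attains $\tilde O(T^{2/3})$ in Example 3.

**Example 4 (A dimension-free consequence).** Suppose the comparators lie in an unknown $r$-dimensional subspace with projector $\Pi$. Take $\|g\|_*=|\Pi g|$ and $\lambda=G^2+\frac1r\sum_t|\Pi g_t|^2$. Then $\sigma(V_T+L^2\lambda\mathbf I)^2\le2L^2\lambda r$ and $D\le1+2\operatorname{tr}V_T/\lambda$. Hence

$$R_T\le\epsilon G+\tilde O\Big(\sqrt{M_2P_2\big(rG^2+\textstyle\sum_t|\Pi g_t|^2\big)}+M_2\sqrt{r\big(G^2+\textstyle\sum_t|g_t|^2\big)}\Big).$$

Gradient components outside the subspace no longer multiply the path-length.

## 6 Lower Bounds

**Theorem 5.** *Let $G=1$. Against every deterministic learner there are linear losses and comparators with $M\le1$ and $P\le2S$ as in each of the following cases.*

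*(a) Fix any norm, any integer $S\ge1$ and any $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le1$, all known to the learner. For all large $n$ and $T=Snd$, there is an instance with $V_T=Sn\Gamma$ and $R_T\ge\sqrt S\,\sigma(V_T)/C$.*

*(b) Let $T=(d+S)n$, where $S\ge0$ and $d$ divides $n$. There is an instance with $V_T=(T/d)\mathbf I$ and $\|g\|_*=|\langle g,v\rangle|$ for some $v\in\{\pm1\}^d$, such that $\sigma(V_T)=\sqrt T$ and $R_T\ge\sqrt{(d+S)T/2}$.*

*(c) Let $T=Skn$ with $k\le d$. There are an instance and a norm with $\kappa\le\sqrt k$ such that*

$$R_T\ge\sqrt{\frac{k}{8\ln(2S)}}\;\sqrt S\,\sigma(V_T).$$

The proof is in Appendix D. By (a), the leading term of Theorem 3 is optimal up to $C\kappa$ for each norm and each shape of $V_T$, even among learners that are told the norm. By (b), the term $\sqrt d\,M\sigma(V_T)$ is necessary. By (c), with $S$ polynomial in $d$, the factor $\kappa$ is necessary up to a logarithm in any bound that holds for all norms.

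## 7 Discussion

Once $P/M$ exceeds $\Lambda$, not knowing the geometry costs only a constant factor in the leading term, for every norm whose dual has bounded cotype-2 constant.

Several questions remain. We do not know whether the factor $\ln(eD)$ can be removed in polynomial time, and we have not optimized the logarithms in the terms without $P$. Unlike the algorithm of [1], Algorithm 2 uses restarts and matrix operations. Finally, our results are for $\mathbb R^d$. The usual reduction to a constrained domain preserves Theorem 4(b), but it changes gradient directions and so need not preserve the other bounds.

## A Proofs for Section 3 (A Reduction to One-Dimensional Projections)

### A.1 Proof of Lemma 1

Fix $r>0$. Partition $[T]$ from left to right, ending an interval as soon as its gradient sum has seminorm greater than $r$, or at time $T$. Let $I_1,\dots,I_N$ be the resulting intervals and $X=\sum_i\|g(I_i)\|_*$. Every interval but the last contributes more than $r$, so $N\le1+X/r$. Hence

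$$X\le a+b+a\sqrt{X/r}\le a+b+\frac X2+\frac{a^2}{2r},$$

which gives $X\le2(a+b)+a^2/r$.

On an interval $[s,s']$ of the partition, summation by parts gives

$$\sum_{t=s}^{s'}\langle g_t,u_t\rangle=\langle g([s,s']),u_{s'}\rangle+\sum_{t=s}^{s'-1}\langle g([s,t]),u_t-u_{t+1}\rangle .$$

The partial sums in the last term have seminorm at most $r$. So the gain is at most

$$MX+rP\le2(a+b)M+a^2M/r+rP.$$

Take the infimum over $r$. ∎

### A.2 Proof of Theorem 2

Fix disjoint intervals $I_1,\dots,I_N$. Let $Q=NB+B'$ and $x_i=g(I_i)$, discarding the $x_i$ that are zero. For signs $s_i$, put $y=\sum_is_ix_i$. Applying (3) to $v=Q^{-1}y$ gives $y^\top Q^{-1}y\le1$.

Apply the little Grothendieck theorem to $\Gamma_{ij}=x_i^\top Q^{-1}x_j$. It yields a diagonal $\Delta\succeq\Gamma$ with $\operatorname{tr}\Delta\le\pi/2$, and $\Delta_{ii}\ge\Gamma_{ii}>0$. The matrix $Y$ with columns $Q^{-1/2}x_i/\sqrt{\Delta_{ii}}$ satisfies $Y^\top Y\preceq\mathbf I$. Therefore $YY^\top\preceq\mathbf I$, that is,

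$$\sum_ix_ix_i^\top/\Delta_{ii}\preceq Q.$$

By Cauchy–Schwarz, the definition of $\kappa$ and the monotonicity of $\sigma$,

$$\Big(\sum_i\|x_i\|_*\Big)^2\le\operatorname{tr}\Delta\cdot\sum_i\frac{\|x_i\|_*^2}{\Delta_{ii}}\le\frac\pi2\kappa^2\sigma(Q)^2 .$$

Since $\sigma(Q)\le\sqrt N\sigma(B)+\sigma(B')$, Lemma 1 applies with $a=\sqrt{\pi/2}\,\kappa\sigma(B)$ and $b=\sqrt{\pi/2}\,\kappa\sigma(B')$. ∎

## B Proofs for Section 4 (Optimal Path-length Dependence in Every Norm)

We prove Theorem 3. Write $V=V_T$.

**Step 1. The learner's gain.** Since $|z_th_t|\le1$, all $Z_t$ are positive. Also $-\langle g_t,w_t\rangle=\epsilon G\,\mathbb E[Z_t-Z_{t-1}]$. So the learner's gain is $\epsilon G(\mathbb EZ_T-1)\ge-\epsilon G$.

If $\mathbb EZ_T>e^L$, this gain is at least $GTM_2$, and $R_T\le0$. Assume from now on that $\mathbb EZ_T\le e^L$. We will verify (3).

**Step 2. A single direction.** Fix disjoint intervals $I_1,\dots,I_N$ and signs $s_i$. Let $f_t=s_i$ on $I_i$ and $f_t=0$ elsewhere, and put $\theta=-\sum_tf_tg_t$. Clipping does not increase the distance to $f_t$, so

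$$2\eta h_t(f_t-z_t)\le\eta^2h_t^2+z_t^2-z_{t+1}^2+2f_t(z_{t+1}-z_t).$$

The sum of $f_t(z_{t+1}-z_t)$ telescopes on each $I_i$, so it is at most $2N$. Since $z_1=0$,

$$\sum_th_tz_t\ge\langle\theta,v\rangle-\frac\eta2v^\top Vv-\frac{2N}\eta .$$

Using $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, and $\eta\ge1$, we obtain

$$\ln Z_T\ge\frac12\langle\theta,v\rangle-\frac\eta2v^\top Vv-\frac N\eta .\tag{5}$$

**Step 3. Averaging over directions.** Let $\eta$ be the least power of two that is at least $\max(1,N/\Lambda)$. Then $N/\eta\le\Lambda$, $\Lambda\eta\le\Lambda+2N$ and $\eta\le2T$.

Fix $v_0$ with $|v_0|\le1/(2G)$. Consider the event that the prior selects this $\eta$ and a vector $v=v_0+\zeta$ with $|\zeta|\le1/(2GT)$. Its probability is at least $(2T)^{-d}/(4T)$. Conditionally on this event, $\zeta$ has mean zero and $\frac\eta2\zeta^\top V\zeta\le\frac14$. Jensen's inequality and (5) give

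$$L\ge\ln\mathbb EZ_T\ge\frac12\langle\theta,v_0\rangle-\frac\eta2v_0^\top Vv_0-\frac14-\Lambda-d\ln(2T)-\ln(4T).$$

Since $\ln(4T)+\frac14\le2L$, it follows that $\langle\theta,v_0\rangle\le\eta\,v_0^\top Vv_0+8\Lambda$.

**Step 4. Rescaling.** For any $v\ne0$, take $v_0=cv$ and optimize over $0<c\le1/(2G|v|)$. This gives

$$\langle\theta,v\rangle\le2\sqrt{8\Lambda\eta\,v^\top Vv}+16\Lambda G|v|\le\sqrt{64(\Lambda+2N)\,v^\top Vv+512\Lambda^2G^2|v|^2}.$$

Maximizing over the signs proves (3) with $B=128V$ and $B'=64\Lambda V+512\Lambda^2G^2\mathbf I$. For these matrices,

$$\sigma(B)=\sqrt{128}\,\sigma(V),\qquad\sigma(B')\le8\sqrt\Lambda\,\sigma(V)+\sqrt{512}\,\Lambda G\,\sigma(\mathbf I).$$

Theorem 2, Step 1 and $\Lambda\ge1$ now give the stated bound. ∎

## C Proofs for Section 5 (A Polynomial-Time Algorithm)

The closing rule has two immediate consequences. First, every block has at most eight children. Second, a level-$j$ block that stays open after a round has $q_I+\tau_I\le4^{-j}\le1$. Hence $\tau_I\le2$ and $\omega_I\in[\frac1{32},\frac1{16}]$ at all times.

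### C.1 The gain of the base learner

The next lemma allows the metric inside the matrix exponential to grow.

**Lemma 6.** *If $H$ is a symmetric $d\times d$ matrix and $R^\top R\preceq\mathbf I$, then $\operatorname{tr}e^{R^\top HR}\le\operatorname{tr}e^H+\operatorname{tr}(\mathbf I-R^\top R)$.*

*Proof.* Let $v$ be a unit eigenvector of $R^\top HR$. The spectral measure of $H$ at the vector $Rv$ has mass $|Rv|^2\le1$. Complete it to a probability measure with an atom at $0$. Jensen's inequality gives

$$e^{v^\top R^\top HRv}\le(Rv)^\top e^HRv+1-|Rv|^2.$$

Sum over an orthonormal eigenbasis and use $RR^\top\preceq\mathbf I$. ∎

**Lemma 7.** *At all times the base learner's gain is at least $-3\delta n^2$. If it has halted, its gain is at least $\delta e^\beta-3\delta n^2$.*

*Proof.* Fix a level and a round $t$ before which the learner has not halted. Let $I$ be the current block before the round, and put

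$$\omega=\omega_I,\quad y=A_{t-1}^{-1/2}x_I,\quad h=-A_{t-1}^{-1/2}g_t,\quad z=y+h,\quad E=\omega(yh^\top+hy^\top).$$

Then $|y|\le1$, $|h|^2=\tau_t\le1$ and $\|E\|_{\rm op}\le\frac18$. With $\tilde H=A_{t-1}^{-1/2}S_tA_{t-1}^{-1/2}$, the definition of $S_t$ gives

$$\tilde H-H_{t-1}=E-\frac{\tau_t}{64}zz^\top-\Big(\frac18-\omega\Big)hh^\top .$$

The inequalities $(X+X^\top)^2\preceq2(XX^\top+X^\top X)$ and $yy^\top\preceq2zz^\top+2hh^\top$ give

$$E^2\preceq\frac1{128}\big(\tau_tyy^\top+hh^\top\big)\preceq\frac{\tau_t}{64}zz^\top+\frac3{128}hh^\top .$$

Hence $\tilde H\preceq H_{t-1}+E-E^2$. Use the monotonicity of $\operatorname{tr}\exp$, Golden–Thompson, and $e^{E-E^2}\preceq\mathbf I+E$ to get

$$\operatorname{tr}e^{\tilde H}\le\operatorname{tr}e^{H_{t-1}}+2\omega\,h^\top e^{H_{t-1}}y .$$

Now apply Lemma 6 with $R=A_{t-1}^{1/2}A_t^{-1/2}$. Here $H_t=R^\top\tilde HR$ and $\operatorname{tr}(\mathbf I-R^\top R)=g_t^\top A_t^{-1}g_t/\beta\le1$. So $\operatorname{tr}e^{H_t}\le\operatorname{tr}e^{\tilde H}+1$.

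For the scalar potential, let $p=\frac12\langle y,h\rangle\ge-\frac12$. The new value of $q_I$ is at most $|z|^2$, so

$$\psi_t-\psi_{t-1}\le p-\tau_t/4\le p-p^2.$$

Thus $e^{\psi_t}\le e^{\psi_{t-1}}(1+p)$.

By (4), the level's gain in round $t$ is $\delta\big(2\omega\,h^\top e^{H_{t-1}}y+pe^{\psi_{t-1}}\big)$. Summing, its gain through round $t$ is at least

$$\delta\big(\operatorname{tr}e^{H_t}-d-t+e^{\psi_t}-1\big).$$

The matrix $H_t$ has rank at most $t$. So $\operatorname{tr}e^{H_t}-d$ is at least $-t$, and at least $e^\beta-t$ if $\lambda_{\max}(H_t)>\beta$. Each level therefore gains at least $-3\delta n$, and a level that causes the halt gains at least $\delta e^\beta-3\delta n$. There are at most $n$ levels. ∎

### C.2 Oscillation when the base learner does not halt

Put $Q=\beta A_n$ and $D_0=1+\log_2\det(A_n/\alpha)$.

**Lemma 8.** *Suppose the base learner completes its $n$ rounds without halting. Let either*

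- *$\rho(x)=|\langle x,v\rangle|$ and $W^2=v^\top Qv$ for some $v$, or*
- *$\rho(x)=|x|$ and $W^2=D_0\|Q\|_{\rm op}$.*

*Then all disjoint intervals $I_1,\dots,I_N\subseteq[n]$ satisfy*

$$\sum_i\rho(g(I_i))\le W\Big(74\ln(eD_0)\sqrt N+25\sqrt{\beta D_0}\Big).\tag{6}$$

*Proof.* **Step 1. Energy at each level.** We have $\det A_t=(1+\tau_t/\beta)\det A_{t-1}$, and $x\le\log_2(1+x)$ on $[0,1]$. Hence $\sum_t\tau_t\le\beta(D_0-1)$.

Not halting means that $S_n\preceq Q$ and $\psi_n\le\beta$ at every level. Since $V_n\preceq Q$ and $\omega_I\ge\frac1{32}$, every level satisfies

$$\sum_Ix_Ix_I^\top\preceq36Q,\qquad\sum_I(q_I+\tau_I)\le4\beta D_0.\tag{7}$$

For both choices of $\rho$, it follows that

$$\sum_I\rho(x_I)^2\le36W^2\ \text{ at every level},\qquad\rho(x)^2\le W^2\,x^\top Q^{-1}x\ \text{ for all }x.\tag{8}$$

For $\rho=|\cdot|$, the first inequality uses $|x_I|^2\le q_I\|Q\|_{\rm op}/\beta$ and the second part of (7).

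**Step 2. Counting blocks.** Let $N_j$ be the number of closed blocks at level $j$, with $N_j=0$ for levels that do not exist. A closed block has $q_I+\tau_I>4^{-j}$, or closed together with its parent, or has eight closed children. By (7),

$$N_j\le4^{j+1}\beta D_0+N_{j-1}+N_{j+1}/8 .$$

So $X=\max_j4^{-j}N_j$ satisfies $X\le4\beta D_0+X/4+X/2$, which gives $X\le16\beta D_0$. From now on, regard the unfinished blocks as ending at time $n$. Level $j$ then has at most $17\cdot4^j\beta D_0$ blocks.

**Step 3. Chaining.** Let $j_1$ be the least nonnegative integer with $4^{j_1}\beta\ge N$. This level exists because $N\le n$. Let $j_0=\max(0,j_1-\lceil\log_4D_0\rceil)$. Then $4^{j_0}\beta D_0\le\max(\beta D_0,4N)$.

Write each $I_i$ as $(s,t]$. Move both endpoints down to the nearest level-$j_1$ block boundary, counting $0$ as a boundary. The rounded intervals remain disjoint. A nontrivial move changes the gradient sum by $\pm x$, where $x$ is the sum of a level-$j_1$ block that stayed open at that endpoint. Thus $x^\top Q^{-1}x\le4^{-j_1}/\beta\le1/N$. By (8), all the moves together cost at most $2W\sqrt N$.

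Split each rounded interval into maximal blocks of levels $j_0,\dots,j_1$. For $j>j_0$, the parent of a maximal level-$j$ block straddles an end of the interval. So each interval uses at most $14$ blocks of that level. By Cauchy–Schwarz and (8), each level $j>j_0$ contributes at most $6W\sqrt{14N}$. Level $j_0$ contributes at most $6W\sqrt{17\max(\beta D_0,4N)}$.

Adding these terms and using $j_1-j_0\le1+\log_4D_0$ gives (6). ∎

### C.3 Proof of Theorem 4

**Step 1. The learner's gain.** At most $s^3$ base learners start at time $s$, and each has $n\le s$. By Lemma 7, the total gain is at least $-\frac35\epsilon G\sum_ss^{-2}\ge-\epsilon G$.

Let $\beta$ be the power of two in $[8L,16L)$. Suppose a base learner with this $\beta$ has halted by time $T$. Then the total gain is at least

$$\frac{\epsilon Ge^{8L}}{5T^7}-\epsilon G\ge GTM_2-\epsilon G,$$

so $R_T\le\epsilon G$. Assume from now on that no such learner has halted.

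It suffices to bound the gain of an arbitrary sequence on an arbitrary interval $J\subseteq[T]$ by the second terms of (a) and (b), evaluated on $J$. The case $J=[T]$ gives (a) and (b). Part (c) follows because gain is linear in the sequence.

**Step 2. Splitting $J$.** The maximal geometric intervals inside $J$ partition it, with at most two of each length. So there are $m\le2(1+\log_2T)\le3L$ pieces. Let piece $k$ have length $n_k$ and gradient matrix $V^{(k)}$, and put $V_J=\sum_kV^{(k)}$.

In Steps 3 and 4 we choose a grid value $\alpha_k$ for each piece. This determines $Q_k=\beta\alpha_k\mathbf I+V^{(k)}$ and the quantities $D_{0,k}$ and $W_k$ of Lemma 8. In both steps, $W_k^2$ is at least the sum of $\rho(g_t)^2$ over the piece.

If $n_k\ge\beta$, the corresponding base learner exists and (6) holds on the piece. If $n_k<\beta$, then (6) holds directly, because $\sum_t\rho(g_t)\le\sqrt\beta\,W_k$.

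Cutting $N$ disjoint intervals of $J$ at the piece boundaries leaves at most $N+m$ intervals. With $\bar D=\max_kD_{0,k}$, Cauchy–Schwarz gives

$$\begin{aligned}\sum_i\rho(g(I_i))&\le\Big(\sum_kW_k^2\Big)^{1/2}\Big(74\ln(e\bar D)\sqrt{N+m}+25\sqrt{m\beta\bar D}\Big)\\&\le C\Big(\sum_kW_k^2\Big)^{1/2}\Big(\ln(e\bar D)\sqrt N+L\sqrt{\bar D}\Big).\end{aligned}\tag{9}$$

**Step 3. Part (a).** Take $\rho=|\langle\cdot,v\rangle|$. Let $\alpha_k$ be the least grid value that is at least $\min(\lambda,n_kG^2)$, so that $\alpha_k\le2\lambda$. If $\alpha_k\ge\lambda$, then $D_{0,k}\le D$. Otherwise $\alpha_k=n_kG^2\ge\operatorname{tr}V^{(k)}$, and $D_{0,k}\le1+1/\ln2\le3$. Thus $\bar D\le3D$.

With $\hat V=V_J+L^2\lambda\mathbf I$, we also have $\sum_kQ_k\preceq96\hat V$. So (9) gives (3) on $J$ with $B=C\ln^2(eD)\hat V$ and $B'=CL^2D\hat V$. Apply Theorem 2.

**Step 4. Part (b).** Take $\rho=|\cdot|$. Let $\alpha_k$ be the least grid value that is at least $\operatorname{tr}V^{(k)}/\beta$. Then $\bar D\le3$ and

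$$\operatorname{tr}V^{(k)}\le\|Q_k\|_{\rm op}\le3\operatorname{tr}V^{(k)}+\beta G^2.$$

Hence $\sum_kW_k^2\le C(\operatorname{tr}V_J+L^2G^2)$. Apply Lemma 1 to (9). ∎

## D Proofs for Section 6 (Lower Bounds)

We prove Theorem 5. In each construction, $g_t$ is a fixed vector times an independent uniform sign. The learner's expected gain is therefore zero, and $V_T$ is deterministic. It suffices to bound the comparator's expected gain from below.

**(a)** Write $\Gamma=\sum_{i=1}^dx_ix_i^\top$, so that $|x_i|\le1$. Use $S$ phases, each cycling $n$ times through $\pm x_1,\dots,\pm x_d$. On a phase $I$, use a fixed comparator with $\|u\|\le1$ and $-\langle g(I),u\rangle=\|g(I)\|_*$.

As $n\to\infty$, the vector $g(I)/\sqrt n$ converges in law to $N(0,\Gamma)$. Hence

$$\liminf_n\ \mathbb E\|g(I)\|_*/\sqrt n\ge\mathbb E\|\Gamma^{1/2}\xi\|_*\ge\sigma(\Gamma)/C.$$

For large $n$, after enlarging $C$, the expected gain is at least $S\sqrt n\,\sigma(\Gamma)/C=\sqrt S\,\sigma(V_T)/C$.

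**(b)** Use $d+S$ phases of length $n$. In phase $i\le d$, let $g_t=\pm e_i$. In each later phase, cycle through $\pm e_1,\dots,\pm e_d$. Then $V_T=(T/d)\mathbf I$.

Choose $v_i\in\{\pm1\}$ opposite in sign to the gradient sum of phase $i$. The comparator is $v$ during the first $d$ phases, and the better of $\pm v$ in each later phase. Conditionally on $v$, the later values $\langle g_t,v\rangle$ are independent uniform signs. So every phase has expected gain at least $\sqrt{n/2}$, for a total of at least $\sqrt{(d+S)T/2}$.

For $\|g\|_*=|\langle g,v\rangle|$, we have $\|v\|=1$, $P\le2S$ and $\sigma(V_T)^2=v^\top V_Tv=T$.

**(c)** Use $S$ phases. Each contains $n$ rounds with $g_t=\pm e_i$ for every $i\le k$. In phase $j$, the comparator is the best sign vector $v_j$ on the first $k$ coordinates. The expected gain is at least $Sk\sqrt{n/2}=\sqrt{kST/2}$.

Let $\|g\|_*=\max_j|\langle g,v_j\rangle|$. Then $\kappa\le\sqrt k$, $M\le1$ and $P\le2S$. For any fixed $v_1,\dots,v_S$, each $X_j=\langle V_T^{1/2}\xi,v_j\rangle/\sqrt T$ is a standard normal, so $\mathbb Ee^{X_j^2/4}=\sqrt2$. Jensen's inequality gives

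$$\sigma(V_T)^2=T\,\mathbb E\max_jX_j^2\le4T\ln(2S).$$

Combining the two estimates proves the claim. ∎
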